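# On-line Learning of Clustered Binary Relations: Trading Running Time for Mistakes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the on-line prediction of an $n\times m$ binary relation ($m\le n$) with $k$ row types and $l$ column types, when an adversary orders the entries. For each integer $s\ge1$ we give a deterministic algorithm that spends time $n^{O(s)}$ per trial and meets two guarantees. It satisfies the mistake bound of Abe, Li and Nakamura with the square-root term divided by $\Omega(\sqrt s)$, up to an additive $O(n\log n)$. It also makes at most $kl+O(m\log 2l+\lceil m/s\rceil\, n\log 2k)$ mistakes. Hence, once $kl$ exceeds a constant multiple of $\varepsilon^{-1}n\log n$, one can come within a factor $1+\varepsilon$ of the optimal mistake bound in time $\exp(O(\frac{nm}{\varepsilon kl}\log^2 n))$. The earlier algorithms known to us with this guarantee take exponential time. We complement this with two limitations. When $n/k=m/l$, a lower bound for low-degree polynomial tests matches the exponent $nm/kl$. Under the planted random subgraph conjecture, no polynomial-time learner improves on $nk$ by a polynomial factor when $m=n$ and $k=l$ is a fixed power of $n$.

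## 1 Introduction

Many tables of yes/no facts, such as which nouns combine with which, are far simpler than their size suggests, because their rows and columns fall into classes of identical behavior. A learner that meets the entries one at a time can hope to predict most of them without being told the classes. We ask how the number of its mistakes depends on the computation it is allowed.

Goldman, Rivest and Schapire [GRS93] posed the prediction problem for relations with $n$ rows, $m$ columns and $k$ row types, in Littlestone's mistake bound model [Lit88]. Goldman and Warmuth [GW95] gave a polynomial-time algorithm with bound $km+n\sqrt{3m\log k}$. Abe, Li and Nakamura [ALN95] assumed in addition that there are $l$ column types. Their main theorem is that, for $k,l\ge2$, their algorithm WMP2 makes at most

$$\frac1{k+l}\Big(kl(m+n)+(ln+km)\sqrt{2(m+n)\log\kappa}\Big),\qquad \kappa=\frac{kl(m+n)}{ln+km},\tag{1}$$

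mistakes. Nakamura and Abe [NA02] went on to treat the case $k=l=2$, and the model in which the learner chooses the order. Herbster, Pasteris and Pontil [HPP16] obtained the bound $O(\min(k,l)(m+n)\log(m+n))$ by matrix multiplicative updates, and Liu, Moridomi, Hatano and Takimoto [LMHT20] removed the logarithm. These are the best polynomial-time bounds we know of.

None of the general bounds for adversarial order falls below the order of $\min(km,ln)$, the cost of learning the relation from one of its two clusterings alone. The halving algorithm does use both, and makes at most $kl+n\log k+m\log l$ mistakes. However, it votes over exponentially many relations.

We propose a family of algorithms, SWM($s$), that fills the range between these extremes. SWM($s$) runs in time $n^{O(s)}$ and combines two kinds of voters. A *committee* is a set of at most $s$ rows conjectured to have the same type. Committees divide the square-root term of (1) by $\Omega(\sqrt s)$, at an additive cost of $O(n\log n)$. A *strip* is a set of at most $s$ columns with a conjectured clustering. Strips give, for $m\le n$, the bound

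$$kl+m\log(11l)+\lceil m/s\rceil\, n\log(44k).$$

For square relations and any fixed $0<\delta<1$, we obtain $kl+O(n^{1+\delta})$ mistakes in time $2^{O(n^{1-\delta}\log^2n)}$. If $k=l=n^\alpha$ with $\delta<\alpha<1$, this is smaller by a polynomial factor than every polynomial-time bound above. For $\alpha>1/2$, subexponential time suffices to approach the optimum, including its leading constant. The table shows the case $m=n$, $k=l=n^{3/4}$, in which $n^{3/2}$ mistakes are unavoidable.

| Algorithm | Mistake bound | Time per trial |
|---|---|---|
| [GW95], [ALN95] | $(1+o(1))\,n^{7/4}$ | polynomial |
| [LMHT20] | $O(n^{7/4})$ | polynomial |
| Halving | $(1+o(1))\,n^{3/2}$ | exponential |
| SWM, fixed $\varepsilon>0$ | $(1+\varepsilon)\,n^{3/2}$ | $2^{O(\sqrt n\log^2n)}$ |

Our gains by polynomial factors use superpolynomial time. Within polynomial time we gain an arbitrary constant factor on the square-root term, and we do not improve on [LMHT20] when the types are few. In Section 5 we show that, under a conjecture of Abram et al. [ABIKN23], superpolynomial time is necessary for a polynomial gain in the square case. We also show that, when $n/k=m/l$, the exponent at which we reach near-optimal performance is matched, up to a factor $O(\log^2 n)$, by a lower bound for low-degree tests.

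Several ingredients are borrowed. Voters that may abstain are the *specialists* of [FSSW97]. Indexing specialists by all subsets of the tasks, here the rows, is due to [KAW12] and was developed in [HPT20]. Our analysis of committees extends the "force" argument of [GW95]. Buying accuracy by enumerating small sets is familiar from planted cliques [AKS98] and constraint satisfaction [FLP16].

## 2 The On-line Learning Model

A binary relation is a function $R:X\times Y\to\{0,1\}$, viewed as a matrix with $n=|X|$ rows and $m=|Y|$ columns. Transposing if necessary, we assume $m\le n$. We also assume $n\ge3$. A *type* is a maximal set of identical rows, or of identical columns. We call $R$ a $(k,l)$-relation if it has at most $k$ row types and at most $l$ column types, where $k\le n$ and $l\le m$. Logarithms are to base 2.

In each trial an adversary names a new pair $(i,j)$. The learner, which is deterministic, predicts $R(i,j)$ and is then told its value. A *mistake bound* must hold for every $(k,l)$-relation and every order of the pairs. A $k\times l$ submatrix of a $(k,l)$-relation can be arbitrary, so every mistake bound is at least $kl$.

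## 3 Specialist Weighted Majority Algorithms

A *history* $\sigma$ is a sequence of triples $(i,j,y)\in X\times Y\times\{0,1\}$ with distinct pairs $(i,j)$. We write $\sigma+(i,j,y)$ for the result of appending a triple. A *score* is a nonnegative function $W$ of histories such that $W(\emptyset)\le1$ and

$$W(\sigma+(i,j,0))+W(\sigma+(i,j,1))\le 2W(\sigma).$$

A combination of scores, with nonnegative coefficients of sum at most 1, is again a score.

For a nonempty subset $A$ of $X$ or of $Y$, let $N$ be the size of the ground set and put

$$\pi(A)=2^{-|A|}\binom N{|A|}^{-1}.$$

These numbers sum to at most 1 over each ground set. Below, sums over $P$ range over the nonempty subsets of $X$.

A *row committee* is a nonempty set $A\subseteq X$ with $|A|\le s$. It keeps a weight $u(A,i)$ for each row $i$, initially 1.

**Update** *Committee $A$* (when $(i,j,y)$ is appended)
 **If** an earlier triple $(i',j,y')$ has $i'\in A$, take the first such triple, and
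  **if** $y=y'$ **then** $u(A,i):=2u(A,i)$ **else** $u(A,i):=0$

For fixed $A$ and $P$, the product $\prod_{i\in P}u(A,i)$ is either unchanged by both labels, or doubled by one and set to zero by the other. Hence

$$U^X=\sum_A\pi(A)\sum_P\pi(P)\prod_{i\in P}u(A,i)$$

is a score. We define $U^Y$ by exchanging the roles of rows and columns.

A *strip* is a sequence $F=(Q_1,\dots,Q_r)$, $r\ge1$, of disjoint nonempty subsets of $Y$ of total size at most $s$. Put $\pi(F)=\prod_a(\pi(Q_a)/2)$, so that $\sum_F\pi(F)\le\sum_{r\ge1}2^{-r}=1$. The strip keeps a number $V_F$, and a weight $v_F(x,i)$ for each pattern $x\in\{0,1\}^r$ and each row $i$. All are initially 1. Define

$$\omega_F(x,P)=2^{-r}\pi(P)\prod_{i\in P}v_F(x,i).$$

This is the weight of the claim that every row of $P$ has value $x_a$ throughout $Q_a$, for each $a$. We let $z=3nm$ be a rounding parameter.

**Update** *Strip $F$* (when $(i,j,y)$ is appended)
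 **If** $j\in Q_a$ for some $a$ **then**
  for $b=0,1$, let $S_b:=\sum_{x:\,x_a=b}\ \sum_{P\ni i}\omega_F(x,P)$
  for $b=0,1$, let $c_b:=1+\lfloor zS_b/(S_0+S_1)\rfloor$, reading $0/0$ as $0$
  $V_F:=V_F\cdot 2c_y/(z+2)$
  for all $x$ with $x_a=y$, $v_F(x,i):=v_F(x,i)\cdot z/c_y$
  for all $x$ with $x_a\ne y$, $v_F(x,i):=0$

The numbers $c_0,c_1$ do not depend on $y$, and $c_0+c_1\le z+2$. So each $V_F$ is a score, and so are

$$V=\sum_F\pi(F)V_F\qquad\text{and}\qquad W=\tfrac13\,(U^X+U^Y+V).$$

The learner records only the trials on which it errs.

**Algorithm** *SWM($s$)*
(weighted majority over committees and strips)
Set $\sigma:=\emptyset$
**For each** pair $(i,j)$ presented
 **If** $W(\sigma+(i,j,1))>W(\sigma+(i,j,0))$ **then** predict 1 **else** predict 0
 Receive $y=R(i,j)$
 **If** the prediction was wrong **then** $\sigma:=\sigma+(i,j,y)$
**End For**

The algorithm is not given $k$ or $l$.

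## 4 Theoretical Performance Analysis

**Theorem 4.1** *For every integer $s\ge1$, SWM($s$) can be run with $(6n)^s\,\mathrm{poly}(n)$ bit operations per trial. On any $(k,l)$-relation, presented in any order, its number $\mu$ of mistakes satisfies all three of*

$$\mu\le kl+m\log(11l)+\lceil m/s\rceil\,n\log(44k),\tag{2}$$

$$\mu\le km+2n\sqrt{\frac{m\log(11k)}s}+4n\log(11k),\tag{3}$$

$$\mu\le ln+2m\sqrt{\frac{n\log(11l)}s}+4m\log(11l).\tag{4}$$

(Proof) The bounds increase with $k$ and $l$, so we take these to be the exact numbers of types. All weights are evaluated at the end of the session unless we say otherwise.

On a mistake, the true label is one that gives the smaller of the two values compared by the algorithm. That value is at most their average, which is at most $W(\sigma)$. Thus $W$ never increases, and in particular

$$U^X,\ U^Y,\ V\le4.\tag{5}$$

From $\binom Nt\le(eN/t)^t$ we have $\log(1/\pi(A))\le |A|\log(2eN/|A|)$. The right side increases with $|A|$ for $|A|\le N$. If $A_1,\dots,A_r$ partition the ground set, concavity of the logarithm gives

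$$\sum_a\log\frac1{\pi(A_a)}\le\sum_a|A_a|\log\frac{2eN}{|A_a|}\le N\log(2er).\tag{6}$$

Call a strip *pure* if each of its parts lies within one column type. Let $\mu_F$ be the number of mistakes in the columns of $F$. The *force* of a mistake at $(i,j)$ is the number of earlier mistakes at pairs $(i',j)$ with $i'$ of the same type as $i$. We need one lemma for each kind of voter.

**Lemma 4.1** *For every pure strip $F$ with $r$ parts,*

$$\mu_F\le kr+n\log(2ek)+\log\frac1{\pi(F)}+3.$$

(Proof) The total $\sum_{x,P}\omega_F(x,P)$ starts at no more than 1. An update in row $i$ leaves the terms with $i\notin P$ unchanged. It changes the sum of the other terms from $S_0+S_1$ to $S_yz/c_y$, which is at most $S_0+S_1$ by the choice of $c_y$. Hence every $\omega_F(x,P)$ remains at most 1.

Let $P$ be a row type. Since $F$ is pure, the rows of $P$ have a common value $x_a$ on each $Q_a$. For this pattern $x$, every mistake in a row of $P$ and a column of $F$ multiplies $\omega_F(x,P)$ by the value of $z/c_y$ at that trial, and no other mistake changes it. The product of these factors is therefore at most $2^r/\pi(P)$.

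Multiplying over the $k$ row types and using (6), we get

$$\prod\frac z{c_y}\le2^{kr}(2ek)^n,$$

where the product is over all $\mu_F$ mistakes in the strip. Also $(1+2/z)^{\mu_F}\le e^{2/3}<2$, since $\mu_F\le nm$. Consequently

$$V_F=2^{\mu_F}\Big(1+\frac2z\Big)^{-\mu_F}\prod\frac{c_y}z\ \ge\ 2^{\mu_F-kr-1}(2ek)^{-n}.$$

By (5), $\pi(F)V_F\le4$, and taking logarithms completes the proof. □

Note that the cost $\log(1/\pi(F))$ of naming the strip is paid once for all the row types together.

**Lemma 4.2** *Writing $f$ for the force of a mistake and $P$ for its row type,*

$$\sum_{\text{mistakes}}\frac{sf}{|P|+sf}\le2n\log(11k).$$

(Proof) Fix a row type $P$ and a committee $A\subseteq P$. Say that $A$ *covers* a mistake at $(i,j)$, $i\in P$, if there was an earlier mistake in column $j$ and a row of $A$. Let $c(A)$ be the number of mistakes covered.

The rows of $P$ are identical, so $\prod_{i\in P}u(A,i)=2^{c(A)}$. By (5), $\pi(A)\pi(P)2^{c(A)}\le4$. Since $|A|\le|P|$, it follows that

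$$c(A)\le2+2|P|\log(2en/|P|).$$

Now choose $A$ uniformly among the subsets of $P$ of size $\min(s,|P|)$. A mistake of force $f$ is uncovered exactly when $A$ avoids $f$ given rows. This has probability at most $(1-f/|P|)^s\le(1+sf/|P|)^{-1}$. (If $s>|P|$ and $f\ge1$, the probability is zero.) So the mistake is covered with probability at least $sf/(|P|+sf)$.

Take expectations, sum over the row types, and apply (6). The sum in the lemma is at most $2k+2n\log(2ek)\le2n\log(4ek)$, and $4e<11$. □

We now prove (2). List the columns so that each type is consecutive, and cut the list into $T=\lceil m/s\rceil$ runs of at most $s$ columns. Splitting each run by type gives $T$ pure strips. Their parts partition $Y$, and the total number $l'$ of parts satisfies $l'\le m$ and $l'\le l+T-1\le lT$. Summing Lemma 4.1 over these strips and using (6),

$$\mu\le kl'+T\big(n\log(2ek)+3\big)+l'+m\log(2el').$$

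Here $kl'\le kl+nT$ and $3T\le nT$. Moreover,

$$l'+m\log(2el')\le m\log(4elT)\le m\log(11l)+nT.$$

Thus $\mu\le kl+m\log(11l)+nT\log(16ek)$, which gives (2) because $16e<44$.

For (3), let $g_{Pj}$ be the number of mistakes of positive force in row type $P$ and column $j$. Let $g=\sum_{P,j}g_{Pj}$, so that $\mu\le km+g$. The forces counted by $g_{Pj}$ are $1,2,\dots,g_{Pj}$. With $\Lambda=2n\log(11k)$, Lemma 4.2 and the Cauchy–Schwarz inequality give

$$\Lambda\ \ge\ \sum_{P,j}\frac{s\,g_{Pj}^2}{2(|P|+s\,g_{Pj})}\ \ge\ \frac{s\,g^2}{2(nm+sg)}.$$

Hence $g^2\le2\Lambda g+2\Lambda nm/s$, so $g\le2\Lambda+\sqrt{2\Lambda nm/s}$. This proves (3). The argument did not use $m\le n$, so applying it to $U^Y$ proves (4).

It remains to bound the time. There are at most $2(n+1)^s$ committees. A strip can be written as a list of at most $s$ columns, each marked according to whether it starts a new part. So there are at most $(2m+1)^s2^s\le(6n)^s$ pairs $(F,x)$.

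Every sum over $P$ has the form

$$\sum_P\pi(P)\prod_{i\in P}w_i=\sum_{t=1}^n2^{-t}\binom nt^{-1}\,[\xi^t]\prod_{i\in X}(1+w_i\xi),$$

where $[\xi^t]$ extracts a coefficient. This takes $O(n^2)$ arithmetic operations. To restrict the sum to $P\ni i$, subtract its value at $w_i=0$.

Finally, each weight is a product of at most $nm$ fractions with numerators and denominators of size $O(z)$. Thus all numbers that occur have magnitude at most $2^{\mathrm{poly}(n)}$, and they have a common denominator $((z+2)!)^{O(nm)}$. Exact arithmetic therefore needs only $\mathrm{poly}(n)$ bits per number. This completes the proof of the theorem. □

The first corollary puts the result in the form of (1).

**Corollary 4.1** *With $\kappa$ as in (1), SWM($s$) makes at most*

$$\frac1{k+l}\left(kl(m+n)+(ln+km)\Big(2\sqrt{\frac{(m+n)\log(11\kappa)}s}+4\log(11\kappa)\Big)\right)$$

*mistakes on any $(k,l)$-relation.*

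(Proof) Average (3) and (4) with weights $l/(k+l)$ and $k/(k+l)$, and replace $m$ and $n$ under the roots by $m+n$. For $\theta=ln/(ln+km)$ we have $\theta k+(1-\theta)l=\kappa$. Now use the concavity of $\log(11x)$ and of $\sqrt{\log(11x)}$ on $x\ge1$. □

For fixed $s$ the time is polynomial. Take, for example, $k=l=m$ and $n=m^2$. The best of the earlier polynomial-time bounds in Section 1 is then $(1+o(1))m^{5/2}\sqrt{3\log m}$, while (3) is $(1+o(1))m^{5/2}\sqrt{(4/s)\log m}$.

**Corollary 4.2** *(a) For $m=n$ and fixed $0<\delta<1$, the mistake bound $kl+O(n^{1+\delta})$ is achievable in time $2^{O(n^{1-\delta}\log^2n)}$.*

*(b) If $0<\varepsilon\le1$ and $\varepsilon kl\ge4n\log(44n)$, the mistake bound $(1+\varepsilon)kl$ is achievable in time $\exp\big(O\big(\frac{nm}{\varepsilon kl}\log^2n\big)\big)$. This bound is within a factor $1+\varepsilon$ of the best possible.*

(Proof) Both parts follow from (2). For (a), take $s=\lceil n^{1-\delta}\log n\rceil$. For (b), take $s=\lceil2nm\log(44k)/(\varepsilon kl)\rceil$. Then

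$$\mu-kl\le m\log(11l)+n\log(44k)+\frac{nm\log(44k)}s\le2n\log(44n)+\frac{\varepsilon kl}2\le\varepsilon kl.$$

The lower bound $kl$ was noted in Section 2. □

## 5 Limits on Faster Algorithms

Both results of this section use the adversary's control of the order. It begins with entries in disjoint diagonal blocks, each a shuffled piece of one hidden matrix. The learner must then discover how the blocks line up.

### 5.1 Polynomial Time

We use the following form of the *planted random subgraph conjecture* [ABIKN23, BJRZ24]. Let $G$ be a uniformly random graph on $k$ vertices. Let $H$ be the graph induced on a random ordered tuple of $v$ distinct vertices, relabeled $1,\dots,v$. If $v\le k^{1-\gamma}$ for a fixed $\gamma>0$, then no randomized polynomial-time algorithm distinguishes $(G,H)$, with constant advantage, from two independent uniformly random graphs of these sizes.

**Theorem 5.1** *Assume this conjecture, and fix rational $\alpha,\varepsilon\in(0,1)$. For $m=n$ and $k=l=\lceil n^\alpha\rceil$, no polynomial-time learner has mistake bound $O(nk^{1-\varepsilon})$.*

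(Proof) Suppose there is such a learner. We make it predict 0 whenever it fails to answer within its time bound, so that it is defined on all label sequences. Given $k$, choose $n$ with $\lceil n^\alpha\rceil=k$. Put $d=\lfloor k^{1-\varepsilon/2}/2\rfloor$, $v=2d$ and $h=\lfloor n/d\rfloor$.

A tuple of $2d$ distinct vertices of $G$ defines a $d\times d$ block, which records the adjacencies between its two halves. Any $h$ such blocks, placed along the diagonal, extend to a $(k,k)$-relation: assign each row and column its vertex, assign leftover ones arbitrarily, and read all entries from $G$.

Given $(G,H)$, choose $a\in\{1,\dots,h\}$ uniformly. Present $a-1$ independent random blocks generated from $G$, and then the block defined by $H$. Report whether the learner errs on a uniformly chosen entry of this last block.

If $H$ is independent of $G$, the probability of an error is $1/2$. If $H$ is induced from $G$, the blocks are distributed as the first $a$ of $h$ independent random blocks of $G$. The probability is then $O(nk^{1-\varepsilon})/(hd^2)=O(k^{-\varepsilon/2})$. The test runs in time polynomial in $k$, which contradicts the conjecture. □

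### 5.2 The Exponent $nm/kl$

Let $n=hk$ and $m=hl$, and write the labels as $\pm1$. Draw a *core* $C\in\{\pm1\}^{k\times l}$ uniformly. Form $h$ diagonal blocks independently from $C$. Each is obtained by permuting the rows and the columns uniformly at random, and multiplying the whole block by a random sign. These blocks extend to a $(2k,l)$-relation.

Reveal each entry of each block independently with probability $p\in(0,1)$. Let $M$ record the revealed labels, with 0 for unrevealed entries. Call the resulting distribution $\mathbb P$. Let $\mathbb Q$ be the distribution obtained when all block entries are instead independent fair signs.

A good learner distinguishes these two distributions. Suppose its mistake bound for $(2k,l)$-relations is $\lambda kl$, take $p=8\lambda/h<1$, and present the revealed entries in a fixed order. Under $\mathbb P$ it makes at most $\lambda kl$ mistakes. Under $\mathbb Q$ its number of mistakes is binomial with mean $4\lambda kl$, and exceeds $\lambda kl$ with probability $1-e^{-\Omega(\lambda kl)}$. Polynomials of low degree cannot separate the two distributions, in the following sense.

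**Theorem 5.2** *Suppose $p^2(D+h)\to0$, with $k$ and $l$ arbitrary. There is an event $\mathcal E$, depending only on the core and of probability $1-o(1)$, such that uniformly over real polynomials $f$ of degree at most $D$ in the entries of $M$,*

$$\big|\mathbb E_{\mathbb P}[f\mid\mathcal E]-\mathbb E_{\mathbb Q}f\big|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

*In particular, this holds for $p=8\lambda/h$ with $\lambda$ fixed, $h\to\infty$ and $D=o(nm/kl)$.*

Expansion over unlabeled subgraphs was used for two correlated graphs in [MWXY24, DDL23]. To handle many blocks we combine it with conditioning and with Bonami's inequality [OD14, Theorem 9.21]. The latter says that a polynomial $\varphi$ of degree $d$ in independent fair signs satisfies $\|\varphi\|_r\le(r-1)^{d/2}\|\varphi\|_2$ for $r\ge2$. By monotonicity of norms, $\|\varphi\|_r\le r^{d/2}\|\varphi\|_2$ for all $r\ge1$.

(Proof) Put $\eta=p^2(D+h)$ and $t=\eta^{-1/2}$. We may assume $t\ge2$.

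For a set $H$ of cells of the core, let $C^H$ be the product of the entries in $H$. For an orbit $O$ of such sets under row and column permutations, put $\psi_O(C)=|O|^{-1/2}\sum_{H\in O}C^H$. These functions are orthonormal for uniform $C$. Define

$$K_d(C,C')=\sum_O\psi_O(C)\psi_O(C'),$$

where the sum is over the orbits of sets of size $d$. In particular $K_0=1$.

For $d\ge1$ there are at most $(2d)^d$ such orbits. Indeed, an orbit is determined by listing the cells of a member row by row, giving the row lengths (at most $2^d$ choices), and naming the column of each cell by a number in $\{1,\dots,d\}$. Thus $\mathbb E\,K_d(C,C)\le(2d)^d$.

Call $C$ *good* if $K_d(C,C)\le(2td)^d$ for every even $d\ge2$, and let $\mathcal E$ be the event that the core is good. By Markov's inequality, $\mathcal E$ fails with probability at most $t^{-2}+t^{-4}+\cdots\le2t^{-2}$. This is $o(1)$ and at most $1/2$.

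**Lemma 5.1** *Let $C,C'$ be independent and uniform among the good cores. If $d_1,\dots,d_h\ge0$ are even and have sum $q>0$, then*

$$\mathbb E\prod_{a=1}^h|K_{d_a}(C,C')|\le2\,(2tq)^{q/2}.$$

(Proof) Fix a good $C'$, and first let $C$ be uniform among all cores. For even $d$ with $2\le d\le q$, the polynomial $K_d(\cdot,C')$ has degree at most $d$. By orthonormality its squared 2-norm is $K_d(C',C')\le(2td)^d$. Bonami's inequality gives

$$\|K_d(\cdot,C')\|_{q/d}\le(q/d)^{d/2}(2td)^{d/2}=(2tq)^{d/2}.$$

Hölder's inequality, with exponents $q/d_a$ for the nonzero $d_a$, bounds the expected product by $(2tq)^{q/2}$. Conditioning $C$ to be good costs a factor of at most 2. □

Under $\mathbb Q$, an orthonormal basis is obtained by choosing, for each block entry $M_{ij}$, one of

$$1,\qquad M_{ij}/\sqrt p,\qquad (M_{ij}^2-p)/\sqrt{p(1-p)},$$

and multiplying the choices. Since $M_{ij}^3=M_{ij}$, the elements of degree at most $D$ span all polynomials of degree at most $D$. Let $\Delta$ be the sum of the squared means, under $\mathbb P$ conditioned on $\mathcal E$, of the nonconstant elements of degree at most $D$. By Cauchy–Schwarz, the left side of the theorem is at most $\sqrt{\Delta\,\mathrm{Var}_{\mathbb Q}f}$. It suffices to show $\Delta\to0$.

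Entries are revealed independently of each other and of the blocks. So an element containing a factor of the third kind has mean zero. Every other element is given by sets $H_1,\dots,H_h$ of cells, one in each block. If some $|H_a|$ is odd, the random sign of that block makes the mean zero. Otherwise, with $q=\sum_a|H_a|$ and $O_a$ the orbit of $H_a$, the mean is

$$p^{q/2}\,\mathbb E\Big[\prod_a|O_a|^{-1/2}\psi_{O_a}(C)\ \Big|\ \mathcal E\Big].$$

Write its square using two independent good cores $C,C'$, and sum over the sets $H_a$. With $q=2w$ this gives

$$\Delta=\sum_{1\le w\le D/2}p^{2w}\sum_{\substack{d_1+\dots+d_h=2w\\ \text{all }d_a\text{ even}}}\mathbb E\prod_aK_{d_a}(C,C').$$

The inner sum has $\binom{w+h-1}w\le(e(w+h)/w)^w$ terms. By Lemma 5.1, each is at most $2(4tw)^w$. Therefore

$$\Delta\le2\sum_{w\ge1}\big(4e\,t\,p^2(D+h)\big)^w=2\sum_{w\ge1}\big(4e\sqrt\eta\big)^w\to0.\qquad□$$

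When $kl\ge n\log n$, bound (2) with $s=\lceil h^2\log n\rceil$ gives a learner with constant $\lambda$. It distinguishes $\mathbb P$ from $\mathbb Q$ in time $\exp(O(h^2\log^2n))$, while polynomials of degree $o(h^2)$ fail. The low-degree heuristic [Hop18] identifies degree with the logarithm of running time, up to logarithmic factors. It thus suggests that the exponent $h^2=nm/kl$ in Corollary 4.2(b) is the right one when $n/k=m/l$. The heuristic has counterexamples in other settings [BHJK25], so Theorem 5.2 is evidence for a lower bound on time and not a proof of one.

## 6 Concluding Remarks

We have given one family of algorithms that ranges from a polynomial-time sharpening of the square-root term in (1) to the performance of the halving algorithm, up to a constant factor. When $kl\ge n^{1+\gamma}$ for a fixed $\gamma>0$, it comes arbitrarily close to the optimal mistake bound in subexponential time, with no assumption on the order of the trials.

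The lower bound of Section 5.2 matches the trade-off at the point where the number of mistakes is of order $kl$. We do not know whether (2) and (3) are the best possible for larger numbers of mistakes. Nor do we know whether, for square relations with $k=l\gg\sqrt{n\log n}$, the leading term $nk$ of (1) can be reduced by even a constant factor in polynomial time.
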